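# Multi-resolution false discovery exceedance control: a uniform improvement with oracle power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hemerik (2025) extended the maxT method to a resampling threshold above which, with probability $1-\alpha$, every False Discovery Proportion (FDP) is at most $\gamma$. We strengthen this theorem. Under the same invariance assumption, and with ties allowed, we obtain simultaneous FDP bounds for all sets of hypotheses. On every dataset they imply every statement made by Hemerik's single-step and sequential methods. The gain can be of first order. In a weakly dependent Gaussian model with sufficiently accurate resampling, our threshold reaches the oracle threshold, whereas Hemerik's methods and Romano–Wolf stay a fixed distance above it. We also settle whether the invariance assumption has to hold conditionally on the false hypotheses. It does: otherwise the error probability can be about $(\gamma m+1)\alpha$ for $m$ hypotheses. If the dependence runs through $r$ monotone latent factors, the sharp bound is $\alpha\sum_{j=0}^r\log^j(1/\alpha)/j!$.

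*Keywords:* False discovery exceedance; False discovery proportion; Partitioning principle; Permutation; Simultaneous inference

## 1 Introduction

The *False Discovery Proportion* (FDP) of a set of rejected hypotheses is the fraction of them that are true. A method has *False Discovery eXceedance* (FDX) control if its FDP exceeds $\gamma$ with probability at most $\alpha$ (Korn et al., 2004; Lehmann and Romano, 2005). The case $\gamma=0$ is familywise error control. A second family of methods bounds the FDPs of many sets at once, so that a set can be chosen after seeing the data (Genovese and Wasserman, 2006; Goeman and Solari, 2011).

Resampling lets both families adapt to dependence. The standard examples are maxT (Westfall and Young, 1993), the FDX method of Romano and Wolf (2007), and the confidence envelopes of Hemerik, Solari and Goeman (2019). Hemerik (2025, Theorem 3.1) connected the two families. He constructed a threshold $q$ with *multi-resolution* control:
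$$\mathbb P\{\forall t\ge q:\ FDP(t)\le\gamma\}\ge1-\alpha. \tag{1}$$
To our knowledge, this theorem and its sequential version are the strongest results of their kind.

### 1.1 Open challenges

Three questions remain.

1. Guarantee (1) concerns a single $\gamma$. Bounds for other sets and other values of $\gamma$ could be added by splitting $\alpha$, but that loses rejections on some datasets. Can they be had without any loss?
2. The sequential method treats all unrejected hypotheses as possibly true, and it was slightly less powerful than Romano–Wolf in Hemerik's simulations. How much power can a uniform improvement gain?
3. The proof of (1) needs invariance *conditionally* on the statistics of the false hypotheses. Hemerik saw no failure without this condition and suggested that it could be dropped or much weakened. For an oracle version of Romano–Wolf, Delattre and Roquain (2015) found a slight failure numerically. What is the true level of Hemerik's method without the condition?

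### 1.2 Contributions of this paper

Theorem 3.1 answers the first question. It gives bounds for all sets, and a threshold $\hat q$ that is never larger than any of Hemerik's thresholds.

The construction spends the part of $\alpha$ that Hemerik's method leaves unused. Our main technical result, Theorem 4.1, shows that this part is at least $m^{-C}$ when the resampling distribution is close to a nondegenerate Gaussian law. The bound holds for all of the exponentially many candidate sets of true hypotheses that matter. Theorem 4.2 deduces that, under weak dependence, $\hat q$ has oracle power and outperforms both Hemerik's methods and Romano–Wolf to first order. Theorem 5.1 answers the third question.

Several ingredients are known. Testing each candidate set separately is the partitioning principle (Finner and Strassburger, 2002). The passage from such tests to FDP bounds, and the use of Kolmogorov distances in them, are due to Genovese and Wasserman (2004, 2006). For consistent envelopes under independence, see also Meah et al. (2023). Goeman et al. (2021) discuss improving a procedure by exhausting its local tests, and related improvements of other methods appear in Goeman (2026) and Corradini et al. (2026). What is new is that consistency can be obtained while retaining all of Hemerik's conclusions on every dataset.

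Section 2 gives the setting and Section 3 the procedure. Section 4 studies power and Section 5 weaker assumptions. Proofs are in the Supplementary Material.

## 2 Setting and notation

There are $m\ge2$ hypotheses. The true ones are indexed by $\mathcal N$ and the false ones by $\mathcal F$. The input is a real $d\times m$ matrix $T=(T_{gi})$. Row 1 holds the observed statistics and the other rows hold resampled statistics. Fix $\alpha\in(0,1)$ and $\gamma\in[0,1)$, and assume $a:=\lfloor\alpha d\rfloor\ge1$.

### 2.1 Invariance assumption

We call $T_{g\mathcal N}=(T_{gi})_{i\in\mathcal N}$ a *null row*.

**Assumption 2.1.** Given the multiset of the $d$ null rows, $T_{1\mathcal N}$ is a uniform draw from that multiset.

**Assumption 2.2.** Assumption 2.1 also holds conditionally on $T_{1\mathcal F}$.

These follow from the group invariance assumptions with the same numbers in Hemerik (2025). Indeed, if the rows are indexed by a group, then transforming the data by $h$ preserves the multiset and moves row $h$ to the top. Keeping one transformation from each of several equally large classes of equivalent ones only rescales the multiplicities. Using the identity together with independent uniform transformations is also covered (Hemerik and Goeman, 2018). We do not need Hemerik's Assumption 2.3, which excludes ties.

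### 2.2 Rejection sets and FDP

Write $\mathcal R_g(t)=\{i:T_{gi}>t\}$, $\mathcal R(t)=\mathcal R_1(t)$ and $R(t)=|\mathcal R(t)|$. For $I\subseteq\{1,\dots,m\}$ let
$$V_g^I(t)=|I\cap\mathcal R_g(t)|,\qquad S^I(t)=|\mathcal R(t)\setminus I|.$$
The number of false discoveries is $V(t)=V_1^{\mathcal N}(t)$, and $FDP(t)=V(t)/(R(t)\vee1)$. These counts and ratios are right-continuous step functions. We set $\sup\emptyset=-\infty$.

### 2.3 The existing thresholds

Let $Q(x_g)$ be the $(a+1)$-th largest of $x_1,\dots,x_d$, which is their $(1-\alpha)$-quantile. Put
$$q^I=Q\big(\sup\{t:V_g^I(t)>\gamma R(t)\}\big).$$
Hemerik's single-step threshold is $q=q_0=q^{\{1,\dots,m\}}$. His sequential thresholds are
$$q_j=\max\big\{q^J:\ J^c\subseteq\mathcal R(q_{j-1}),\ |J^c|=\lceil(1-\gamma)R(q_{j-1})\rceil\big\}.$$
Contrary to what his Theorem 4.1 states, this sequence need not decrease (Example 3.1). We therefore compare with its best term, $q_{\rm seq}=\min_{j\ge0}q_j$.

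## 3 The improved procedure

### 3.1 Full method

We test each set $I$ as a candidate for $\mathcal N$. For rows $g$ and $h$ define
$$s_{gh}^I=\sup\big\{t:V_g^I(t)>\gamma\,(V_h^I(t)+S^I(t))\big\},\qquad \tau_h^I=s_{hh}^I.$$
Suppose that $I=\mathcal N$ and that null row $h$ had been observed. Then, as the threshold is lowered, the FDP would first exceed $\gamma$ at $\tau_h^I$.

Say that $g$ *blocks* $h$ if $s_{gh}^I\ge\tau_h^I$. Call $h$ *reserved* if at most $a$ rows block it, counting $h$ itself, and let $\mathcal E^I$ be the set of reserved rows. These are the rows on which Hemerik's method could err. In particular,
$$1\in\mathcal E^I\iff\tau_1^I>q^I. \tag{2}$$
Lemma B.1 shows that $|\mathcal E^I|\le a$. A test at level $\alpha$ may reject on $a$ rows, so there are
$$\sigma^I=a-|\mathcal E^I|$$
*spare places*. We give them to the most outlying rows, measured by
$$D_g^I=\sup_t\Big|V_g^I(t)-\frac1d\sum_{h=1}^dV_h^I(t)\Big|.$$
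Precisely, call row $h$ *critical* for $I$ if
$$h\in\mathcal E^I\qquad\text{or}\qquad\big|\mathcal E^I\cup\{g:D_g^I\ge D_h^I\}\big|\le a.$$
Let $\mathcal P$ be the collection of sets $I$ for which row 1 is not critical. It always contains $\emptyset$. For $A\subseteq\{1,\dots,m\}$ define
$$\bar V(A)=\max_{I\in\mathcal P}|A\cap I|,\qquad \hat q=\sup\{t:\bar V(\mathcal R(t))>\gamma R(t)\}=\max_{I\in\mathcal P}\tau_1^I.$$

**Theorem 3.1.** *For every matrix $T$ we have $\hat q\le q_{\rm seq}\le q$. Under Assumption 2.2,*
$$\mathbb P\big\{\forall A\subseteq\{1,\dots,m\}:\ |A\cap\mathcal N|\le\bar V(A)\big\}\ge1-\alpha.$$
*On the same event, $FDP(t)\le\gamma$ for all $t\ge\hat q$.*

The next result shows that, beyond (2), spare places are the only possible source of a uniform improvement.

**Proposition 3.2.** *Let $\tilde V$, a function of $T$, give simultaneous $(1-\alpha)$-confidence bounds whenever Assumption 2.2 holds. Suppose that $\tilde V(\mathcal R(t))\le\gamma R(t)$ for every matrix and all $t\ge q$. Then at any matrix with $1\notin\mathcal E^I$ and $\sigma^I=0$, we have $\tilde V(A)\ge|A\cap I|$ for all $A$.*

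### 3.2 Fast version

Like $q_{\rm seq}$, the threshold $\hat q$ involves exponentially many sets. Part of the gain is available in polynomial time. We apply interpolation (Blanchard et al., 2020) to the *resampled* rejection sets. Let
$$B_x(A)=\min_{u\ge x}\big\{\lfloor\gamma R(u)\rfloor+|A\setminus\mathcal R(u)|\big\},$$
$$f_0=q,\qquad f_{j+1}=Q\big(\sup\{t:B_{f_j}(\mathcal R_g(t))>\gamma R(t)\}\big).$$

**Proposition 3.3.** *The sequence $f_j$ is nonincreasing and is constant after at most $m+1$ steps. Its limit satisfies $\hat q\le q_{\rm fast}\le q$. Hence $q_{\rm fast}$ satisfies (1) under Assumption 2.2.*

**Example 3.1.** Take $\alpha=\gamma=0.1$, $d=20$ and $m>20$. Split the columns into groups of sizes $10$, $10$ and $m-20$. Let row 1 take the values $5,3,1$ on these groups, and let all other rows take the values $4,2,0$.

Then $q_0=4$ and $q_1=2$. In the next step $J$ may contain two columns of the first group, so $q_2=4$ and the sequence alternates. Thus $q_{\rm seq}$ rejects 20 hypotheses. In contrast, $(f_0,f_1,f_2)=(4,2,0)$, so $q_{\rm fast}$ and $\hat q$ reject all $m$.

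## 4 Power

In this section $\gamma>0$. Let $Z\sim N(0,\Sigma)$, where $\Sigma$ is an $m\times m$ correlation matrix whose eigenvalues are at least $\lambda\in(0,1]$.

### 4.1 The unused level

For $z\in\mathbb R^m$ write $V_z^I(t)=|\{i\in I:z_i>t\}|$. A *band* is a set of the form
$$\{z:\ L(t)\le V_z^I(t)\le U(t)\text{ for all }t\},$$
with $I$ and the functions $L,U$ arbitrary. Let $\Delta$ be the supremum, over all bands, of the absolute difference between the fraction of rows of $T$ in the band and the probability that $Z$ is in it.

A band restricts each order statistic of $(z_i)_{i\in I}$ to an interval. This gives two situations in which $\Delta$ is small.

* Suppose rows $2,\dots,d$ are independent copies of $Z$. Bands cut out at most $2^m(n+1)^{2m}$ subsets of $n$ points, so the Vapnik–Chervonenkis inequality gives $\Delta=O_P(\sqrt{m\log d/d})$. This covers Monte Carlo tests. It also covers sign-flipping of standardized Gaussian sums with an oracle subgroup (Koning and Hemerik, 2024).
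* Suppose $m$ is fixed and a permutation distribution converges weakly to $N(0,\Sigma)$ as the sample size grows. Then $\Delta\to0$, since the order statistics of the limit have continuous joint distribution functions.

Set
$$c=\lceil1/\gamma\rceil,\qquad C=6+c\,(8+32/\lambda),\qquad t_m=\sqrt{2\log(m\log m)}.$$

**Theorem 4.1.** *Let $m$ exceed a constant depending only on $\alpha,\gamma,\lambda$. Let $T$ be any matrix with $\Delta\le m^{-C}$ and $R(t_m)\ge c/\gamma$. Then*
$$\sigma^I\ge d\,m^{-C}\qquad\text{for every }I\text{ with }1\notin\mathcal E^I.$$

The condition on $R(t_m)$ asks only for a fixed number of clearly significant statistics. Strong dependence, such as a constant correlation $\rho\in(0,1)$, is allowed.

### 4.2 Oracle power

Now let $m\to\infty$. Suppose row 1 is distributed as $Z$ plus a fixed shift $\mu>0$ in the coordinates $\mathcal F$, and that $|\mathcal N|/m\to\pi_0\in(\gamma,1)$. Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and
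$$G(t)=\pi_0\bar\Phi(t)+(1-\pi_0)\bar\Phi(t-\mu).$$
The ratio $\pi_0\bar\Phi/G$ decreases strictly from $\pi_0$ to $0$. The *oracle threshold* $t^*$ is the point where it equals $\gamma$.

**Theorem 4.2.** *Suppose the eigenvalues of $\Sigma$ lie in $[\lambda,1/\lambda]$ and $\mathbb P(\Delta\le m^{-C}/2)\to1$. Then the following hold for every $\epsilon>0$.*

*(i) With probability tending to one, $\bar V(\mathcal R(t))\le V(t)+\epsilon m$ for all $t\in\mathbb R$.*

*(ii) $\mathbb P(\hat q\le t^*+\epsilon)\to1$. Every threshold $\tilde q$ with FDX control in this model has $\limsup\mathbb P(\tilde q\le t^*-\epsilon)\le\alpha$.*

*(iii) There is a point $t^\dagger>t^*$ with*
$$\{1-(1-\gamma)G(t^\dagger)\}\,\bar\Phi(t^\dagger)>\gamma G(t^\dagger). \tag{3}$$
*For any such point, with probability tending to one, $q_{\rm seq}\ge t^\dagger$ and Romano–Wolf rejects nothing outside $\mathcal R(t^\dagger)$.*

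Here Romano–Wolf means Algorithm 4.1 of Romano and Wolf (2007), with their step-down $k$-FWER method in each round. With independent Gaussian rows, the condition on $\Delta$ holds once $d\ge m^{2C+2}$.

**Remark 4.1.** Take $\pi_0=1/2$, $\mu=1$ and $\gamma=0.1$. Then $t^*\approx2.30$, and $t^\dagger=3.1$ satisfies (3). In the limit our method finds about 9.7% of the false hypotheses, against at most 1.8% for the earlier methods. Equality in (3) describes the rejection curve of Finner et al. (2009).

## 5 Dependence between true and false hypotheses

We now drop Assumption 2.2. Besides Assumption 2.1 alone, we consider the following condition, which implies it.

**Assumption 5.1.** There are exchangeable latent labels $W_1,\dots,W_d$, with values in a finite partially ordered set or in $\mathbb R^r$ with the coordinatewise order. Given the labels and $T_{1\mathcal F}$, the null rows are independent and row $g$ has law $P_{W_g}$. If $w\preceq w'$, then $P_w$ and $P_{w'}$ can be coupled so that the first vector is coordinatewise at most the second.

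The false hypotheses may depend on $W_1$ in any way. An example is the factor model
$$T_{gi}=\mu_i1\{g=1\}+\sum_{j=1}^rb_{ij}W_{gj}+\varepsilon_{gi},\qquad \mu_i=0\text{ and }b_{ij}\ge0\text{ for }i\in\mathcal N.$$
Here the factors, the null noise and the non-null noise are mutually independent, and each is i.i.d. across rows. Positively equicorrelated Gaussian statistics with Monte Carlo rows are a case with $r=1$.

Write $H=\{g:W_g\succeq W_1\}$ and
$$\psi_r(\alpha)=\alpha\sum_{j=0}^r\frac{\log^j(1/\alpha)}{j!}.$$

**Theorem 5.1.** *Let $\tilde q$ be $q$, $q_{\rm seq}$ or $q_{\rm fast}$, and let $\beta=\mathbb P\{\exists t\ge\tilde q:FDP(t)>\gamma\}$.*

*(i) Under Assumption 2.1, $\beta\le(\lfloor\gamma m\rfloor+1)\,a/d$.*

*(ii) Under Assumption 5.1, $\beta\le\mathbb E\min(1,a/|H|)$. If the labels are i.i.d. with $r$ independent real coordinates, then $\beta\le\psi_r(\alpha)$.*

*(iii) Let $0<\gamma\le1/3$ and $k^*=\lfloor\gamma(m-2)\rfloor+1$. There is a distribution satisfying Assumptions 2.1 and 2.3 of Hemerik (2025) for which*
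$$\mathbb P\{FDP(q)>\gamma\}=\min(1,k^*a/d).$$
*Among the $r$-factor distributions in (ii), with $m$ and $d$ free, the supremum of $\mathbb P\{FDP(q)>\gamma\}$ is $\psi_r(\alpha)$.*

*For $\hat q$, the bounds in (i) and (ii) hold after adding $a/d$.*

For $\alpha=\gamma=0.1$, $m=92$ and $d$ a multiple of 10, part (iii) gives $FDP(q)>\gamma$ with probability one. So Assumption 2.2 cannot be dropped, even for basic FDX control. It can be replaced by a factor structure at a price that does not depend on $m$. With one factor, running $q$ at nominal level $0.0087$ guarantees level $0.05$.

## 6 Discussion

Focusing power on one value of $\gamma$ is compatible with simultaneous inference on all sets. Hemerik's method can be extended to such inference without losing a rejection on any dataset, and the extension can be far more powerful.

Theorems 3.1 and 5.1 are finite-sample results, and $q_{\rm fast}$ can be computed in polynomial time. Section 4 has a more theoretical character. It concerns the full method, for which we know no fast algorithm. Its exponent $C$ is not optimized and corresponds to far more resamples than are used in practice. The best exponent, and the largest attainable gain under strong dependence, remain open.

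## A Overview of the Supplementary Material

Section B.1 proves a counting lemma used throughout. Sections B.2–B.7 prove the results in their order of appearance. We omit the superscript $I$ when the set is fixed.

## B Proofs of results

### B.1 A counting lemma

Part (a) is the comparison in Step 4 of Hemerik's proof of (1). Part (b) extends it to ties.

**Lemma B.1.** *(a) If $\tau_g>\tau_h$, then $g$ blocks $h$. (b) If $\mathcal E\ne\emptyset$, then some reserved row, with the smallest $\tau$ in $\mathcal E$, is blocked by all reserved rows. In particular, $|\mathcal E|\le a$.*

*Proof.* (a) There is a $t>\tau_h$ with $(1-\gamma)V_g(t)>\gamma S(t)\ge(1-\gamma)V_h(t)$. Hence $V_g(t)>V_h(t)$, and
$$V_g(t)>\gamma(V_g(t)+S(t))\ge\gamma(V_h(t)+S(t)). \tag{4}$$

(b) Reserved rows have finite $\tau$, since otherwise all $d>a$ rows would block them. Choose $h\in\mathcal E$ minimizing $(\tau_h,V_h(\tau_h-))$ lexicographically, and let $g\in\mathcal E$. If $\tau_g>\tau_h$, apply (a). Otherwise $\tau_g=\tau_h$ and $V_g\ge V_h$ just below $\tau_h$, so (4) holds there and $g$ blocks $h$. At most $a$ rows block $h$, so $|\mathcal E|\le a$. ∎

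### B.2 Proof of Theorem 3.1

*Comparison of thresholds.* Let $1\notin\mathcal E^I$. By (2), $\tau_1^I\le q^I\le q^J$ for every $J\supseteq I$. In particular, $\tau_1^I\le q_0$.

Suppose $\tau_1^I\le q_{j-1}$. By right-continuity, $|I\cap\mathcal R(q_{j-1})|\le\gamma R(q_{j-1})$. So $\mathcal R(q_{j-1})\setminus I$ has at least $\lceil(1-\gamma)R(q_{j-1})\rceil$ elements, and one of the sets $J$ defining $q_j$ contains $I$. This gives $\tau_1^I\le q_j$. By induction,
$$1\notin\mathcal E^I\ \Longrightarrow\ \tau_1^I\le q_{\rm seq}. \tag{5}$$
Maximizing over $I\in\mathcal P$ yields $\hat q\le q_{\rm seq}$.

*Validity.* There are at most $a$ critical rows. If all of them are reserved, this is Lemma B.1. Otherwise take an unreserved critical row $h$ with the smallest $D_h$. All critical rows then lie in $\mathcal E\cup\{g:D_g\ge D_h\}$, which has at most $a$ elements.

Whether row $h$ is critical for $\mathcal N$ depends only on $T_{h\mathcal N}$, the multiset of null rows, and $T_{1\mathcal F}$. Assumption 2.2 therefore gives $\mathbb P(\mathcal N\notin\mathcal P)\le a/d\le\alpha$. When $\mathcal N\in\mathcal P$, all the bounds $\bar V(A)$ hold and $\tau_1^{\mathcal N}\le\hat q$. The latter means that $FDP(t)\le\gamma$ for all $t\ge\hat q$. ∎

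### B.3 Proof of Proposition 3.2

Put $T^{(1)}=T$. For $h\ge2$, form $T^{(h)}$ by swapping rows 1 and $h$ within the columns $I$, and then replacing each entry with $g\ge2$, $i\notin I$ by a number below all entries of $T$. The uniform mixture of these $d$ matrices satisfies Assumption 2.2 with $\mathcal N=I$.

Let $h\in\mathcal E^I$, so that $h\ge2$. In $T^{(h)}$, the rows whose single-step supremum is at least $\tau_h^I$ correspond exactly to the rows that block $h$. Hence $q<\tau_h^I$ at this matrix, and $\tilde V$ makes a false statement.

There are $a$ such rows $h$. A false statement at $T^{(1)}$ as well would give error probability at least $(a+1)/d>\alpha$. ∎

### B.4 Proof of Proposition 3.3

Since $B_x(A)\le|A|$, we have $f_1\le f_0$. The function $B_x$ is nondecreasing in $x$ and depends on $x$ only through $\mathcal R(x)$. This gives monotonicity and termination within $m+1$ steps.

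Let $1\notin\mathcal E^I$, so that $\tau_1^I\le f_0$. If $\tau_1^I\le f_j$, then $|I\cap\mathcal R(u)|\le\lfloor\gamma R(u)\rfloor$ for all $u\ge f_j$. Hence $|I\cap A|\le B_{f_j}(A)$ for all $A$, and $\tau_1^I\le q^I\le f_{j+1}$. So (5) also holds with $q_{\rm fast}$ in place of $q_{\rm seq}$, and $\hat q\le q_{\rm fast}$. ∎

### B.5 Proof of Theorem 4.1

*Overview of the proof.* A row violates the FDP bound when its count reaches a boundary $K$. We find rows that nearly reach $K$ (Step 2). We also find rows that reach it close to the $(1-\alpha)$-quantile of $\tau$, after staying well below it (Step 3). Rows of the first kind block rows of the second kind, which frees their places (Step 4).

Throughout, $T$ and a set $I$ with $1\notin\mathcal E^I$ are fixed. Probabilities refer to Gaussian vectors only. All estimates are uniform in $T$, $I$ and $\Sigma$.

*Step 1: the boundary.* The band $\{z:z_1=T_{11}\}$ shows that $\Delta\ge1/d$. Hence $a\ge(\alpha-\Delta)d$.

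We have $\mathbb P(\max_iZ_i>t_m)\le me^{-t_m^2/2}=1/\log m$. So for large $m$, at most $a$ rows have an entry above $t_m$. By (2), $\tau_1\le q^I\le t_m$, and therefore $S(t_m)\ge(1-\gamma)R(t_m)\ge(1-\gamma)c/\gamma$. Define
$$K(t)=\Big\lfloor\frac{\gamma S(t)}{1-\gamma}\Big\rfloor+1,\qquad \tau(z)=\sup\{t:V_z(t)\ge K(t)\}.$$
Then $K$ is nonincreasing, $K(t)\ge c+1$ for $t\le t_m$, and $\tau_g$ is the value of $\tau$ at row $g$. Each set $\{\tau\le x\}$, $x\in[-\infty,\infty)$, is a band. Since $K$ is nonincreasing, a finite $\tau(z)$ is a jump point of $V_z$, that is, a coordinate of $z$. So $\tau(Z)$ has no finite atoms.

Put $\delta=m^{-5}$ and $\ell=m^{-6}$. If $\mathbb P\{\tau(Z)>-\infty\}\le\alpha-\delta$, then $|\mathcal E|\le(\alpha-\delta+\Delta)d$. In that case $\sigma\ge(\delta-2\Delta)d\ge dm^{-C}$ and we are done. Otherwise choose $w'<w$ with
$$\mathbb P\{\tau(Z)>w\}=\alpha-2\delta,\qquad \mathbb P\{\tau(Z)>w'\}=\alpha-\delta.$$
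For large $m$,
$$-4\sqrt{\log m}\le w\qquad\text{and}\qquad w+\ell\le t_m. \tag{6}$$
The first inequality follows from $\delta\le\mathbb P(\min_iZ_i\le w)\le m\Phi(w)$. If the second failed, we would have $\alpha-2\delta\le1/\log m+m\ell$.

*Step 2: rows that nearly reach the boundary.* Let
$$\mathcal A_0=\{z:\ \tau(z)\le w,\ \text{and }V_z(t)\ge K(t)-1\text{ for some }t\in[w,t_m]\}.$$
We use the rotation path from the Maurey–Pisier proof of Gaussian concentration (Pisier, 1986). Let $Z'$ be an independent copy of $Z$, let $M=m^4$, and put
$$Z^j=Z\cos\frac{j\pi}{2M}+Z'\sin\frac{j\pi}{2M},\qquad j=0,\dots,M.$$
Each $Z^j$ has the law of $Z$. Let $\eta=2t_m/M$ and $\mathcal T=\{w,T_{11},\dots,T_{1m}\}$. Consider three events.

* $\tau(Z^0)\le w<\tau(Z^M)$. This has probability $\alpha(1-\alpha)+o(1)$.
* $Z_i^2+Z_i'^2\le t_m^2$ for all $i$. This fails with probability at most $me^{-t_m^2/2}=1/\log m$. When it holds, all coordinates stay at most $t_m$ along the path and move by at most $\eta$ per step.
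* For no $j<M$ and $t\in\mathcal T$ do two coordinates of $Z^j$ lie in $(t-\eta,t]$. Bivariate densities are at most $1/(2\pi\lambda)$, so this fails with probability $O(Mm^3\eta^2)=O(t_m^2/m)$.

Suppose all three occur. Choose $j$ with $\tau(Z^j)\le w<\tau(Z^{j+1})$. Then $V_{Z^{j+1}}(t)\ge K(t)$ for some $t\in[w,t_m]$. Lowering $t$ within an interval on which $K$ is constant preserves this inequality, so we may take $t\in\mathcal T$. At most one coordinate moves above $t$ in this step, so $Z^j\in\mathcal A_0$. A union bound over $j$ gives
$$\mathbb P(Z\in\mathcal A_0)\ge\frac{\alpha(1-\alpha)}{2m^4}.$$

Now let
$$\mathcal A=\{z:\ \tau(z)>w,\ \text{or }V_z(t)\ge K(t)-1\text{ for some }t\in[w+\ell,t_m]\}.$$
A vector in $\mathcal A_0$ with no coordinate in $(w,w+\ell]$ belongs to $\mathcal A$, because $V_z$ is constant on $[w,w+\ell]$ and $K$ is nonincreasing. Hence, for large $m$,
$$\mathbb P(Z\in\mathcal A)\ge\alpha-2\delta+\frac{\alpha(1-\alpha)}{2m^4}-m\ell\ge\alpha+\delta. \tag{7}$$

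*Step 3: rows that stay well below the boundary.* Let
$$\mathcal B=\{y:\ w'<\tau(y)\le w,\ \text{and }V_y(t)\le K(t)-1-c\text{ for all }t\in[w+\ell,t_m]\}.$$
Take any $y$ with $w'<\tau(y)\le w$. Among its coordinates in $I$ that exceed $w+\ell$, let $J(y)$ index the $c$ largest, or all of them if there are fewer. Move these coordinates anywhere into $(w,w+\ell]$.

This leaves $V_y(t)$ unchanged for $t\le w$ and never increases it, so $\tau(y)$ is unchanged. For $t\in[w+\ell,t_m]$ the new count is $(V_y(t)-c)_+$. This is at most $K(t)-1-c$, since $V_y(t)\le K(t)-1$ and $K(t)\ge c+1$. So the new vector lies in $\mathcal B$.

To bound the probability of such a move, write $Z=Y+\sqrt\lambda\,\xi$, where $\xi$ is a standard normal vector independent of the centred Gaussian vector $Y$. The event $\max_i|Y_i|>4\sqrt{\log m}$ has probability at most $2m^{-7}\le\delta/2$. Hence there is a fixed $J$ with $|J|\le c$ for which
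$$\mathbb P\big\{w'<\tau(Z)\le w,\ J(Z)=J,\ \max_i|Y_i|\le4\sqrt{\log m}\big\}\ge\frac{\delta}{2(m+1)^c}.$$
Redraw $\xi_i$ independently for $i\in J$. This preserves the law of $Z$. On the displayed event, by (6), the redrawn coordinates fall independently in $(w,w+\ell]$, each with conditional probability at least
$$\ell\,(2\pi\lambda)^{-1/2}\exp\{-(8\sqrt{\log m})^2/(2\lambda)\}\ge m^{-7-32/\lambda}.$$
Therefore, for large $m$,
$$\mathbb P(Z\in\mathcal B)\ge\frac{\delta\,m^{-c(7+32/\lambda)}}{2(m+1)^c}\ge3m^{-C}. \tag{8}$$

*Step 4: counting rows.* The complement of $\mathcal A$ is a band, and $\mathcal B$ is the difference of two nested bands. By (7) and (8), more than $a$ rows lie in $\mathcal A$ and at least $dm^{-C}$ rows lie in $\mathcal B$.

Every row $z\in\mathcal A$ blocks every row $y\in\mathcal B$. If $\tau(z)>w$, this is Lemma B.1(a). Otherwise $V_z(t)\ge K(t)-1$ at some $t\in[w+\ell,t_m]$, and this $t$ exceeds $\tau(y)$. Using $\gamma S<(1-\gamma)K$ and $\gamma c\ge1$, we get
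$$\gamma(V_y(t)+S(t))<K(t)-\gamma(c+1)<K(t)-1\le V_z(t).$$
It follows that no row in $\mathcal B$ is reserved.

If every reserved row has $\tau>w'$, then $|\mathcal E|\le(\alpha-\delta+\Delta)d$, and we finish as in Step 1. Otherwise the reserved row $h$ from Lemma B.1(b) has $\tau_h\le w'$. It is blocked by all reserved rows and, by Lemma B.1(a), by all rows in $\mathcal B$. These two groups are disjoint, so $|\mathcal E|+dm^{-C}\le a$. ∎

### B.6 Proof of Theorem 4.2

We write "whp" for "with probability tending to one".

*Step 1: concentration.* For each $\epsilon>0$ there is a $b>0$ such that, for large $m$ and every $I$,
$$\mathbb P\Big\{\sup_t\big|V_Z^I(t)-|I|\bar\Phi(t)\big|>\epsilon m\Big\}\le e^{-bm}. \tag{9}$$
By monotonicity it suffices to treat a fixed finite grid of values $t$. At each of them, enclose $1\{x>t\}$ between two Lipschitz ramps of small fixed width. The sum of a ramp over $I$ is an $O(\sqrt m)$-Lipschitz function of a standard normal vector, since $\|\Sigma\|\le1/\lambda$. Now apply Gaussian concentration: $\mathbb P(|f-\mathbb Ef|>x)\le2e^{-x^2/(2\kappa^2)}$ for $\kappa$-Lipschitz $f$.

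Taking $I=\mathcal N$ and $I=\mathcal F$ shows that $V/m\to\pi_0\bar\Phi$ and $R/m\to G$, uniformly and in probability.

*Step 2: the upper tail.* Entrywise powers of $\Sigma$ have operator norm at most $\|\Sigma\|$, by Schur's product inequality. Expanding $f$ in Hermite polynomials therefore gives
$$\operatorname{Var}\sum_{i\in\mathcal F}f(Z_i)\le\lambda^{-1}|\mathcal F|\operatorname{Var}f(Z_1).$$
By Chebyshev's inequality, for each $t\le t_m+\mu/2$,
$$\mathbb P\big\{R(t)<\tfrac12|\mathcal F|\bar\Phi(t-\mu)\big\}\le\frac{4}{\lambda|\mathcal F|\bar\Phi(t_m-\mu/2)}=O\big(t_m^3e^{-\mu t_m/2}\big). \tag{10}$$
In particular $R(t_m)\to\infty$ in probability, so Theorem 4.1 applies whp.

Fix $x_0$ and put $x_j=x_0+j\mu/2$. By (10), whp $R(x_{j+1})\ge\frac12|\mathcal F|\bar\Phi(x_j-\mu/2)$ for all $O(t_m)$ indices $j\ge0$ with $x_j\le t_m$. Fix such a first row. By Markov's inequality, the probability that $|\{i:Z_i>t\}|>\gamma R(t)$ for some $t\ge x_0$ is at most
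$$\frac1{\log m}+\frac{2m}{\gamma|\mathcal F|}\sum_{j\ge0}\frac{\bar\Phi(x_j)}{\bar\Phi(x_j-\mu/2)}.$$
The $j$-th ratio is at most $e^{-\mu x_j/2+\mu^2/8}$. So for a large enough fixed $x_0$, the bound is eventually below $\alpha/2$. The complementary event is a band, and hence $\hat q\le q\le x_0$ whp.

*Step 3: part (i).* By (9), whp the following holds for every $I$. Fewer than $dm^{-C}$ rows violate
$$\sup_t\big|V_g^I(t)-|I|\bar\Phi(t)\big|\le\epsilon m. \tag{11}$$
The mean of the functions $V_g^I$ is then within $2\epsilon m$ of $|I|\bar\Phi$. So rows satisfying (11) have $D_g^I\le3\epsilon m$.

If $I\in\mathcal P$, then more than $\sigma^I$ rows have $D_g^I\ge D_1^I$, and $\sigma^I\ge dm^{-C}$ by Theorem 4.1. One of these rows satisfies (11), so $D_1^I\le3\epsilon m$. Since $\epsilon$ is arbitrary,
$$\max_{I\in\mathcal P}\sup_t\big|V_1^I(t)-|I|\bar\Phi(t)\big|=o_P(m). \tag{12}$$
For any fixed $x$ we have $|I|-V_1^I(x)\le m-R(x)$. Thus (12) gives
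$$\max_{I\in\mathcal P}\frac{|I|}m\le\pi_0+(1-\pi_0)\frac{\Phi(x-\mu)}{\Phi(x)}+o_P(1).$$
The ratio tends to zero as $x\to-\infty$. Using (12) again, $\bar V(\mathcal R(t))\le m\pi_0\bar\Phi(t)+o_P(m)=V(t)+o_P(m)$, uniformly in $t$.

*Step 4: part (ii).* On $[t^*+\epsilon,x_0]$ the function $\gamma G-\pi_0\bar\Phi$ is bounded below by a positive constant. By (i), whp $\bar V(\mathcal R(t))\le\gamma R(t)$ there, and Step 2 covers $t\ge x_0$. So $\hat q\le t^*+\epsilon$ whp.

By Step 1, whp $FDP(t)>\gamma$ for all $t\le t^*-\epsilon$. This proves the claim about $\tilde q$.

*Step 5: part (iii).* We have $(1-\gamma)G(t^*)=(1-\pi_0)\bar\Phi(t^*-\mu)<1-\pi_0$. So (3) holds at $t^*$, and by continuity slightly above it.

Write $R^\dagger=R(t^\dagger)$. The expression $(m-R^\dagger+k)\bar\Phi(t^\dagger)-k$ decreases in $k$. By (3), whp it exceeds a fixed positive multiple of $m$ at $k=\gamma R^\dagger+1$. Combine this with (11) for a small $\epsilon$. Whp, for all $0\le k\le\gamma R^\dagger+1$ and all $J$ with $|J|\ge m-R^\dagger+k$,
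$$\text{more than }a\text{ rows have }V_g^J(t^\dagger)\ge k+1. \tag{13}$$

Taking $k=\lfloor\gamma R^\dagger\rfloor$ gives $q_0\ge t^\dagger$. If $q_{j-1}\ge t^\dagger$, the sets defining $q_j$ have at least $m-R^\dagger+k$ elements, so $q_j\ge t^\dagger$ as well.

Romano–Wolf runs a $(k+1)$-FWER method for $k=0,1,\dots$, and reaches a value $k\ge1$ only if the previous round made at least $k/\gamma-1$ rejections. Each critical value is a maximum, over certain sets $J$, of the quantile $Q$ of the rows' $(k+1)$-th largest entries in $J$. Each $J$ consists either of all columns, or of the currently unrejected columns and $k$ rejected ones. As long as all rejections lie in $\mathcal R(t^\dagger)$, (13) applies and the next critical value exceeds $t^\dagger$. The claim follows by induction over the steps. ∎

### B.7 Proof of Theorem 5.1

By (5) and Section B.4, an error of $\tilde q$ implies that row 1 is reserved for $I=\mathcal N$. We bound the probability of that event.

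An error of $\hat q$ implies that row 1 is reserved or that at most $a$ rows have $D_g^{\mathcal N}\ge D_1^{\mathcal N}$. The latter has probability at most $a/d$ under Assumption 2.1. So the statement about $\hat q$ follows from the same bounds.

*Part (i).* Suppose row 1 is reserved, and let $k=\lfloor\gamma R(\tau_1-)\rfloor+1\le\lfloor\gamma m\rfloor+1$. Row 1 has at least $k$ null entries that are at least $\tau_1$, and every row with this property blocks row 1. So at most $a$ rows have a $k$-th largest null entry as large as that of row 1. For each fixed $k$ this has probability at most $a/d$. Now sum over $k$.

*Part (ii).* Condition on the labels and $T_{1\mathcal F}$. We may assume $|H|>a$. Delete the rows outside $H$. By coupling, lower the null rows in $H\setminus\{1\}$ so that all $|H|$ remaining null rows are i.i.d. with law $P_{W_1}$.

Neither operation increases the number of rows blocking row 1. Lemma B.1 applies to the new rows with the same $a$, so at most $a$ of them are reserved. By symmetry, row 1 is reserved with conditional probability at most $a/|H|$.

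For i.i.d. labels, $|H|-1$ given $W_1$ is binomial with parameters $d-1$ and $p=\mathbb P(W_2\succeq W_1\mid W_1)$. Hence $\mathbb E(a/|H|\mid W_1)\le a/(dp)\le\alpha/p$. Let $U_0,\dots,U_r$ be independent and uniform on $(0,1)$. With independent coordinates, $p$ is stochastically at least $U_1\cdots U_r$. Therefore
$$\beta\le\mathbb E\min\{1,\alpha/(U_1\cdots U_r)\}=\mathbb P(U_0U_1\cdots U_r\le\alpha)=\psi_r(\alpha).$$

*Part (iii).* We attain $\mathbb E\min(1,a/|H|)$ for any exchangeable labels taking at most $k^*$ values. Let $\mathcal N=\{1,\dots,k^*\}$, and identify the label values with distinct elements of $\mathcal N$. With independent $\xi_{gk}$, uniform on $(0,1)$, set
$$T_{gk}=-k+\tfrac12\big(\xi_{gk}+1\{W_g\succeq k\}\big),\qquad k\in\mathcal N.$$
The indicator is zero if $k$ is not a label value.

Put $n_k=\lceil(k-1)/\gamma\rceil+2$. Then $1\le n_k-k\le m-k^*$ for $k\le k^*$. Since $\gamma\le1/3$,
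$$k-1\le\gamma(n_k-2),\qquad \gamma n_k<k. \tag{14}$$
Now let $k=W_1$. Make exactly $n_k-k$ entries of $T_{1\mathcal F}$ positive. Put all other entries of the columns $\mathcal F$, in all rows, below $-k^*$. Use independent continuous variables for these values.

Assumption 5.1 holds, the null rows are exchangeable, and almost surely there are no ties. Taking the matrix as the data and the cyclic shifts of its rows as the group, Hemerik's Assumptions 2.1 and 2.3 hold too.

Consider a row $g\ge2$. It has no positive entries. For $t\in[-j,-j+1)$ with $1\le j<k$, (14) gives
$$\gamma R(t)\ge\gamma(n_k-k+j-1)\ge j\ge|\mathcal R_g(t)|.$$
For $t\in[-k,-k+1)$ we have $R(t)\in\{n_k-1,n_k\}$, so $k-1\le\gamma R(t)<k$. The single-step supremum of row $g$ is therefore $T_{gk}$. That of row 1 is positive, so $q$ is the $a$-th largest of $T_{2k},\dots,T_{dk}$.

It follows that $FDP(q)>\gamma$ exactly when $T_{1k}$ is among the $a$ largest entries of column $k$. Given the labels, the rows in $H$ occupy the top positions of that column in uniformly random order. Hence
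$$\mathbb P\{FDP(q)>\gamma\}=\mathbb E\min(1,a/|H|).$$

For the first claim, take $k^*$ incomparable labels. Assign them at random to classes of fixed sizes $d_k$ that differ by at most one. The probability is then $\sum_k\min(d_k,a)/d=\min(1,k^*a/d)$.

For the second claim, take i.i.d. labels uniform on $\{1,\dots,n\}^r$, with $m$ so large that $k^*\ge n^r$. Let $d\to\infty$ and then $n\to\infty$. The probability tends to $\mathbb E\min\{1,\alpha/(U_1\cdots U_r)\}=\psi_r(\alpha)$. ∎
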